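\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcv}{\mathcal{V}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\mcj}{\mathcal{J}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Fisher information and efficient estimation for nonsynchronously
observed diffusion processes in growing dimension}
\author{Claude}
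\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We consider a $d$-dimensional diffusion process with constant coefficients whose components are
observed at independent Poisson times, and let $d$ grow with the time horizon $n$. Neither a factor
structure nor sparsity is imposed on the covariance matrix $\Sigma$. We prove local asymptotic
normality along the diverging eigenvalues of $\Sigma$ and obtain the Fisher information in closed form.
Although the data contain no noise, this is the information of a continuous record corrupted by white
noise. The noise level is an integral over the spectrum of $\Sigma$ on a logarithmic scale, so that
weak factors change the information about strong ones. We deduce the efficiency bound for the variance
of a portfolio when all entries of $\Sigma$ are unknown, and construct an asymptotically normal
estimator which attains it when $d\log^2n=o(n)$. The exponent in this condition is sharp. If
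$d\geq n^\alpha$ with $\alpha>1$, the Cram\'er--Rao bound is still given by the same formula, but no
estimator attains it uniformly.

\medskip\noindent
{\bf Keywords.}
asymptotic efficiency; high-dimensional covariance matrices; homogenization; local asymptotic
normality; nonsynchronous observations; weak factors

\section{Introduction}

Let $W$ be a $d$-dimensional standard Wiener process, and let $X=(X^1,\dots,X^d)$ solve
\begin{equation}\label{model}
dX_t=\theta\,dt+\Sigma^{1/2}dW_t,\qquad X_0=0,\qquad 0\leq t\leq n,
\end{equation}
where $\theta\in\R^d$ and the positive definite matrix $\Sigma$ are unknown. The component $X^i$ is
recorded at $0$, at $n$, and at the points of a Poisson process with known intensity $\lambda_i$.
These Poisson processes are independent of each other and of $W$. By Brownian scaling, this covers a
horizon $nh_n$ with intensities $\lambda_i/h_n$ for any $h_n>0$. Our subject is efficient inference on
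$\Sigma$ when both $n$ and $d$ tend to infinity.

Transaction prices of different assets are recorded at different times. Hayashi and
Yoshida~\cite{HY} gave a consistent covariation estimator for such data. For two components and a
fixed horizon, Ogihara and Yoshida~\cite{OY} developed quasi-likelihood estimation, and
Ogihara~\cite{O15} proved its efficiency. Ogihara~\cite{O22} obtained local asymptotic normality
(LAN) and efficient estimators for a growing horizon and nonrandom coefficients; see Ogihara and
Uehara~\cite{OU} for L\'evy processes. In this theory the information is expressed through the limits
of $n^{-1}\tr((GG^\top)^p)$, $p\geq1$, where $G$ is the matrix of normalized overlaps of the
observation intervals. These limits are left implicit, even for Poisson sampling.

Applications involve many assets, and their covariance matrix has eigenvalues which diverge at
different speeds. Wang and Zou~\cite{WZ}, Fan, Li and Yu~\cite{FLY}, and Tao, Wang and
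Zhou~\cite{TWZ} studied rates of convergence for large volatility matrices. Explicit efficiency bounds
are available in fixed dimension when observation noise dominates (Gloter and Jacod~\cite{GJ},
Rei\ss~\cite{Re}, Bibinger et al.~\cite{BHMR}). In that regime nonsynchronicity has no first-order
effect. It has also long been understood that pooling independently sampled series is informative:
Lo and MacKinlay~\cite{LM} described the stale price of a diversified portfolio as a linear filter of
the common factor, and Cai and Yuan~\cite{CY} showed that independent designs give faster rates than a
common design for the mean of sparsely sampled curves. We are not aware of an efficiency theory for
nonsynchronous observations with a general covariance matrix of growing dimension.

We develop such a theory for (\ref{model}). Its central object is the diagonal matrix $H$ with entries
\begin{equation}\label{H}
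H_i=\lambda_i^2\int_1^z\frac{dy}{y\,\tau_i(y)},\qquad \tau_i(y)=[\Sigma^{[y]}]_{ii},\qquad
\Sigma^{[y]}=(\Sigma^{-1}+y^{-1}\mce)^{-1},
\end{equation}
where $\mce$ is the identity and $z\to\infty$ is the size of the eigenvalues of interest. Roughly,
$\tau_i(y)$ is the variance of $X^i$ after the factors with eigenvalue above $y$ have been removed.
Over an interval of length $y^{-1/2}$, these are the factors that can be recovered from the other
components. We prove three things.
\begin{enumerate}
\item In the directions of eigenvalues of order $z$, the model is LAN. Its information is that of the
continuous record $X_t\,dt+H^{-1/2}dW'_t$, with $H$ held fixed and $W'$ an independent Wiener process.
No relation between $d$ and $n$ is required.
\item When all entries of $\Sigma$ are unknown, the efficiency bound for $z=w^\top\Sigma w$ is
$8n^{-1}z\,w^\top Sw$, where $S$ is the positive solution of $SHS=\Sigma$. An explicit estimator attains
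it if $d\log^2n=o(n)$.
\item If $d\geq n^\alpha$ with $\alpha>1$, no estimator attains the bound uniformly. There is no such
threshold for synchronous data, where the sample variance of $w^\top X$ is efficient for every $d$.
\end{enumerate}
Given $H$, the algebraic form of the bound is the one found in~\cite{BHMR}. Here the noise is created
by the sampling, and the main task is to identify it.

The analysis in~\cite{O22} expands the inverse covariance matrix of the increments in a Neumann
series. That series diverges once the correlation matrix has an eigenvalue above two. We instead bound
the mean of the inverse from both sides. The upper bound uses a corrector, an idea from the
homogenization of perforated domains~\cite{CM}. The lower bound uses a version of the difference
estimator of survey sampling~\cite{CSW}, which also yields our estimator. Concentration then follows
from near equality in the operator Jensen inequality. We treat only constant coefficients and
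independent Poisson sampling, and our error terms decay logarithmically in $z$.

Section~\ref{main} defines the estimator and states the results. Section~\ref{proofs} contains the
proofs. The Appendix contains a variance inequality for Poisson gaps and three results quoted from the
literature.

\section{Main results}\label{main}

\subsection{Settings}\label{settings}

All of $d,\theta,\Sigma,\lambda_i,w$ and $z$ may depend on $n$, and limits are taken as $n\to\infty$.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an operator norm or an $L^2$ norm. The
standard basis of $\R^d$ is $(\be_i)$, and $\one=\sum_i\be_i$. With $H$ as in (\ref{H}) and a unit
vector $w$, put
\begin{gather}
L=\log z,\qquad a=\sqrt{zL},\qquad \Lambda(\omega)=(\Sigma+\omega^2H^{-1})^{-1},\nonumber\\
S=H^{-1/2}(H^{1/2}\Sigma H^{1/2})^{1/2}H^{-1/2},\qquad K=2(\Sigma ww^\top S+Sww^\top\Sigma).\label{SK}
\end{gather}

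We identify $0$ and $n$, so that $[0,n]$ becomes a circle. Inner products are conjugate linear in the
first argument. Let $\F=(2\pi/n)\mathbb Z$ and $e_\omega(t)=n^{-1/2}\exp(\sqrt{-1}\,\omega t)$ for
$\omega\in\F$. Sums over frequencies run over $\F$, and a function on $\F$ is identified with the
corresponding Fourier multiplier. For an arc $I$, let $u_I=|I|^{-1/2}1_I$. If $|I|=\ell$, then
\[
n|\ip{e_\omega}{u_I}|^2=k_\ell(\omega):=\frac{2(1-\cos\omega\ell)}{\omega^2\ell},\qquad k_\ell(0)=\ell.
\]
Let $P_i$ be the orthogonal projection onto the functions which are constant on each observation
interval of $X^i$. Put
\[
x_i(f)=\int_0^n\overline{f(t)}\,(dX^i_t-n^{-1}X^i_n\,dt),\qquad \hat x(\omega)=(x_i(e_\omega))_{i=1}^d.
\]
These variables do not involve $\theta$, and $x_i(f)$ is observed whenever $P_if=f$. We write
$P_ix_i=\sum_Ix_i(u_I)u_I$, where the sum is over the observation intervals, and use the same notation
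for coarser partitions.

We construct an estimator $\hat\psi(\Sigma)$ of the variance of $w^\top X_1$ from a working matrix
$\Sigma$, with $z=w^\top\Sigma w$. The working matrix will be replaced by a preliminary estimate. If
it is not positive definite, or if $z$ is too small for the definitions to make sense, the estimator
is set to zero.

\medskip\noindent
{\it Step 1: prediction.} Independently mark each Poisson point of component $i$ as auxiliary with
probability $1/(\lambda_iL)$, and as main otherwise. The two kinds of points form independent Poisson
processes with intensities $1/L$ and $\lambda_i'=\lambda_i-1/L$. Let $P_i^0$ be the projection onto
the functions which are constant on each arc between consecutive auxiliary points (onto the constants
if there is no such point). With $\phi_0(\xi)=E\|P_i^0e_\xi\|^2$, define
\[
y_0(\xi)=L^3(1+\xi^2),\qquad B(\xi)=\frac{\Sigma^{[y_0(\xi)]}}{y_0(\xi)\phi_0(\xi)},\qquad
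\tilde x_i=\sum_{j}B_{ij}P_j^0x_j,\qquad r_i(I)=x_i(u_I)-\ip{u_I}{\tilde x_i}.
\]

\noindent
{\it Step 2: correction.} Let $\mcw=[Lz^{-1/2},L^{-2}]$, and let $\mcn_i$ be the set of arcs between
consecutive main points whose lengths lie in $\mcw$. For $|\omega|\geq\sqrt z$, put
\begin{gather*}
\rho_i(\ell)=(\lambda_i')^2e^{-\lambda_i'\ell},\qquad
\phi_i(\omega)=\int_\mcw\frac{k_\ell(\omega)\rho_i(\ell)}{\tau_i(\ell^{-2})}d\ell,\\
Y_i(\omega)=\ip{e_\omega}{\tilde x_i}+\frac1{\phi_i(\omega)}\sum_{I\in\mcn_i}\ip{e_\omega}{u_I}
\frac{r_i(I)}{\tau_i(|I|^{-2})}.
\end{gather*}

\noindent
{\it Step 3: weighting.} Let $\omega_1=\min\{\omega\in\F;\omega\geq\sqrt z\}$ and
$\Sigma_+=\Sigma+\sqrt L\,\omega_1^2H^{-1}$. Define $\Lambda_+,S_+,K_+$ by replacing $\Sigma$ with
$\Sigma_+$ in $\Lambda,S,K$, without changing $H$. Let $M(\omega)$ be the average of
$M_+(t)=\Lambda_+(t)K_+\Lambda_+(t)$ over $t\in[|\omega|-\omega_1,|\omega|-\omega_1+2\pi/n]$. Finally,
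\[
\hat\psi(\Sigma)=\frac1n\sum_{|\omega|\geq\omega_1}\sum_{i\neq j}M_{ij}(\omega)\overline{Y_i(\omega)}Y_j(\omega)
+\sum_iw_i^2\frac{\|P_ix_i\|^2}{\lambda_in}.
\]
The weights are a regularized form of those of the local method of moments~\cite{BHMR}.

\medskip
The working matrix is computed from a {\it preliminary record}, that is, an independent record of the
same model with integer length $m$, where $m\to\infty$ and $m/n\to0$. Equivalently, a record of length
$m+n$ contains one intermediate time at which all components are observed. Our lower bounds allow
estimators to use this record too.

In the preliminary record, thin every Poisson process to the intensity $c_0$ of (A1) below. For
$1\leq k\leq m$, let $J_{ki}$ be the convex hull of the retained points of component $i$ in $(k-1,k]$.
Let $\hat\Xi$ be the empirical second moment matrix of the $m$ vectors
$(\int_{J_{ki}}(dX^i_t-m^{-1}X^i_mdt))_{i=1}^d$. With
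$g_p=\int_0^1\{(1-e^{-c_0t})(1-e^{-c_0(1-t)})\}^pdt$, define
\[
\tilde\Sigma=g_2^{-1}\hat\Xi-(g_2^{-1}-g_1^{-1})\diag\hat\Xi,\qquad \hat\psi_n=\hat\psi(\tilde\Sigma).
\]

\subsection{Asymptotic normality of the estimator}

\begin{description}
\item[Assumption (A1).] There is a constant $c_0\in(0,1)$ such that $\Sigma\geq c_0\mce$,
$\Sigma_{ii}\leq1/c_0$ and $c_0\leq\lambda_i\leq1/c_0$ for all $i$.
\item[Assumption (A2).] $|w|=1$, $z=w^\top\Sigma w\to\infty$, and $|\Sigma w|\leq c_1z$ for a
constant $c_1$.
\item[Assumption (A3).] $m^{-1}d\log^2m\to0$.
\end{description}
(A1) does not restrict the number or the orders of the diverging eigenvalues. (A2) holds for every
unit eigenvector with a diverging eigenvalue. Under (A1), it also holds for $w=\pi/|\pi|$ if $\pi$ is a
portfolio with $|\pi|^2=O(1/d)$ and with variance bounded away from zero. An $m=o(n)$ satisfying (A3)
exists whenever $d\log^2n=o(n)$. Let
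\[
\mcv_n=\mcv_n(\Sigma)=\frac8n\,(w^\top\Sigma w)(w^\top Sw).
\]

\begin{theorem}\label{clt}
Assume (A1)--(A3). Then $\mcv_n(\tilde\Sigma)/\mcv_n\overset P\to1$ and
\[
\mcv_n^{-1/2}(\hat\psi_n-w^\top\Sigma w)\overset d\to N(0,1).
\]
\end{theorem}

We will see that $\mcv_n\asymp z^2/(na)$. For $n$ synchronous increments, the efficient variance is
$2z^2/n$.

\begin{remark}
Let $\lambda_i=1$. Suppose that each asset is the sum of a market factor with variance $v$, a sector
factor with variance $s$, and an individual term with variance $t$, all independent, and that the
sectors have size $d^\gamma$ with $0<\gamma<1$. Then $\tau_i(y)$ tends to $t$ for $1\ll y\ll d^\gamma$
and to $s+t$ for $d^\gamma\ll y\ll d$. For the variance $d^{-2}\one^\top\Sigma\one$ of the equally
weighted index, the asymptotic variance is therefore
\[
\frac{8v^{3/2}}{n\sqrt{d\log d}}\Big(\frac\gamma t+\frac{1-\gamma}{s+t}\Big)^{-1/2}.
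\]
The sectors contribute a vanishing fraction of the variance of the index, yet both their variance and
their size enter at first order.
\end{remark}

\subsection{Local asymptotic normality}

Let $\mathbf P=\bigoplus_iP_i$ act on $L^2([0,n];\mathbb C^d)$, and let $\mco$ be its range. Given the
sampling times, the normalized increments have covariance $\mathbf P\Sigma\mathbf P|_\mco$ in the basis
$(u_I\be_i)$. For $d=2$, its off-diagonal block is $\Sigma_{12}G$. Let $Q=Q(\Sigma)$ be the inverse of
this operator, extended by zero on $\mco^\perp$. The Fisher information in the direction of a
symmetric matrix $\dot\Sigma$, and its proposed approximation, are
\[
\mathcal I_n(\dot\Sigma)=\frac12E\tr((Q\dot\Sigma)^2),\qquad
\mcj_n(\dot\Sigma)=\frac n{4\pi}\int_\R\tr((\Lambda(\omega)\dot\Sigma)^2)d\omega.
\]
The three theorems of this subsection hold for arbitrary $d$. The first identifies the mean of $Q$ at
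high frequencies.

\begin{theorem}\label{symbol}
Assume (A1), and let $z\to\infty$ be arbitrary. Uniformly in $v\in\R^d$ and in $\omega\in\F$ with
$\sqrt z\leq|\omega|\leq L\sqrt z$,
\[
E\ip{ve_\omega}{Q\,ve_\omega}=(1+o(1))\,v^\top\Lambda(\omega)v.
\]
\end{theorem}

\begin{description}
\item[Assumption (A4).] $z\to\infty$, and $\beta$ is a $d\times r$ matrix with $r$ fixed,
$\|\beta\|^2=O(z)$ and $\|\Sigma^{-1}\beta\|^2=O(1/z)$.
\end{description}
For example, the columns of $\beta$ may be the loadings of principal components with eigenvalues of
order $z$. Let $P^n_{\theta,\Sigma}$ be the law of the record on $[0,n]$.

\begin{theorem}\label{lan}
Assume (A1) and (A4). Let $u$ be a symmetric $r\times r$ matrix and $b\in\R^d$, with
$\|u\|+|b|=O(1)$. Put $\dot\Sigma=(na)^{-1/2}\beta u\beta^\top$, $\dot\theta=n^{-1/2}\Sigma^{1/2}b$ and
$\gamma_n=\mcj_n(\dot\Sigma)+|b|^2$. Then $\gamma_n=O(1)$,
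$\mathcal I_n(\dot\Sigma)-\mcj_n(\dot\Sigma)\to0$, and under $P^n_{\theta,\Sigma}$,
\[
\log\frac{dP^n_{\theta+\dot\theta,\Sigma+\dot\Sigma}}{dP^n_{\theta,\Sigma}}=\Delta_n-\frac{\gamma_n}2+o_p(1),
\qquad Ee^{\sqrt{-1}\,t\Delta_n}-e^{-t^2\gamma_n/2}\to0\quad(t\in\R),
\]
where the score $\Delta_n$ is linear in $(u,b)$.
\end{theorem}

By a loss function we mean a bounded, Lipschitz, even function $\varrho\geq0$ which is nondecreasing on
$[0,\infty)$. Let $\zeta$ be a standard normal variable, and let $\mathcal U_n(t)$ be the set of
positive definite $\Sigma'$ with $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mce\|\leq t(na)^{-1/2}$.

\begin{theorem}\label{bound}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] The Cram\'er--Rao bound of the unrestricted model satisfies
$\sup_{\dot\Sigma\neq0}(w^\top\dot\Sigma w)^2/\mathcal I_n(\dot\Sigma)=(1+o(1))\mcv_n$.
\item[(ii)] For all estimators $T_n$ and every loss function $\varrho$,
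\[
\lim_{t\to\infty}\liminf_{n\to\infty}\sup_{\Sigma'\in\mathcal U_n(t)}
E_{\theta,\Sigma'}\varrho\big(\mcv_n^{-1/2}(T_n-w^\top\Sigma'w)\big)\geq E\varrho(\zeta).
\]
\end{enumerate}
\end{theorem}

Under (A3), every sequence $\Sigma'\in\mathcal U_n(t)$ again satisfies (A1) and (A2) with other
constants, and $\mcv_n(\Sigma')/\mcv_n\to1$ by Lemma~\ref{algebra} below. Hence Theorem~\ref{clt} shows
that $\hat\psi_n$ gives equality in (ii), and so it is asymptotically efficient. The same holds for
the leading principal component.

\begin{corollary}\label{pca}
Assume (A1), $d\leq n^{1/3}$ and $m=\lfloor n/\log n\rfloor$. Suppose that $z=\|\Sigma\|\to\infty$ and
that the second eigenvalue is at most $(1-c_0)z$. Let $w$ and $\tilde w$ be leading unit eigenvectors
of $\Sigma$ and $\tilde\Sigma$, and let $\hat z_n$ be $\hat\psi_n$ computed with $\tilde w$. Then
$\mcv_n^{-1/2}(\hat z_n-\|\Sigma\|)\overset d\to N(0,1)$, and Theorem~\ref{bound}(ii) holds with
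$\|\Sigma'\|$ in place of $w^\top\Sigma'w$.
\end{corollary}

\subsection{Necessity of a condition on the dimension}

\begin{theorem}\label{threshold}
Let $d\geq n^\alpha$ for some $\alpha>1$, and let $\lambda_i=1$, $\theta=0$ and $w=d^{-1/2}\one$. For
every $\kappa>1$ there is $c_0>0$ such that, for all estimators $T_n$ and every loss function $\varrho$,
\[
\liminf_{n\to\infty}\sup_\Sigma E_{0,\Sigma}\varrho\big(\mcv_n(\Sigma)^{-1/2}(T_n-w^\top\Sigma w)\big)
\geq E\varrho(\kappa\zeta).
\]
The supremum is over the matrices which satisfy (A1) and $w^\top\Sigma w\geq d/2$.
\end{theorem}

These matrices satisfy (A2) with $c_1=2/c_0$. Thus, for $d=n^\alpha$, efficient estimation is possible
if $\alpha<1$ and impossible in general if $\alpha>1$. We do not settle the case $\alpha=1$. The
obstruction is that the bound uses factors with eigenvalues below $d/n$, whose loadings cannot be
learned from the data.

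\section{Proofs}\label{proofs}

\subsection{Preliminary results}

The positive constants $c,C$ depend only on the constants in the assumptions, and $n$ is taken large.
All $O$ and $o$ terms are uniform in components, arcs and frequencies in the stated ranges. Put
$D(\omega)=\omega^2H^{-1}$. The function $\tau_i$ is nondecreasing. Since
$\Sigma^{[y]}\leq\Sigma$ and $\Sigma^{[y]}\leq y\mce$, (A1) gives
\begin{equation}\label{tau}
(c_0^{-1}+y^{-1})^{-1}\leq\tau_i(y)\leq C,\qquad[(\Sigma^{[y]})^2]_{ii}\leq Cy,\qquad H_i\asymp L.
\end{equation}
Parseval's identity and $k_\ell(\xi)\leq\ell\wedge4/(\xi^2\ell)$ give, for $\ell\leq1\leq t$,
\begin{equation}\label{mass}
\frac1n\sum_\xi k_\ell(\xi)=1,\qquad\frac1n\sum_{|\xi|\leq t}k_\ell(\xi)\leq C\ell t,\qquad
\frac1n\sum_{|\xi|\geq t}k_\ell(\xi)\leq\frac C{\ell t}.
\end{equation}
The integral of the operator $u_I\ip{u_I}{\cdot}$ over the left endpoint of an arc $I$ of length $\ell$
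is the multiplier $k_\ell$. Since $\Sigma^{1/2}Q\Sigma^{1/2}$ is an orthogonal projection and
$\Sigma\geq c_0\mce$, we also have
\begin{equation}\label{Q}
Q\leq\Sigma^{-1},\qquad Q\leq c_0^{-1}\mathbf P.
\end{equation}

\begin{lemma}\label{integrals}
Assume (A1) and $z\to\infty$. For $|\omega|\geq\sqrt z$ and fixed $p\in\R$,
\begin{gather*}
\omega^2\int_\mcw k_\ell(\omega)d\ell=L+O(\log L),\qquad
\omega^2\lambda_i^2\int_\mcw\frac{k_\ell(\omega)}{\tau_i(\ell^{-2})}d\ell=H_i+O(\log L),\\
\omega^2\int_\mcw k_\ell(\omega)|\tau_i(L^p\ell^{-2})-\tau_i(\ell^{-2})|d\ell=O(\log L).
\end{gather*}
\end{lemma}

\begin{proof}
The integral of $\ell^{-1}\cos\omega\ell$ over any subinterval of $\mcw$ is $O(1)$. By the second mean
value theorem, this remains true after multiplication by a bounded monotone function. In the
nonoscillating part, the substitution $y=\ell^{-2}$ turns $2d\ell/\ell$ into $dy/y$ on $[L^4,z/L^2]$.
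This proves the first two claims. For the third, use $\omega^2k_\ell(\omega)\leq4/\ell$ and
$\int_0^\infty|\tau_i(L^py)-\tau_i(y)|dy/y\leq|p|\log L\,\sup\tau_i$, which holds by monotonicity.
\end{proof}

\begin{lemma}\label{proj}
For $\xi\in\F\setminus\{0\}$,
$E\|P_ie_\xi\|^2\leq(1+2/(\lambda_in))\lambda_i^2\xi^{-2}\log(1+\xi^2/\lambda_i^2)$.
Moreover, $EP_i^0$ is the multiplier $\phi_0$, and $y_0\phi_0\geq cL$.
\end{lemma}

\begin{proof}
The intervals between Poisson points contribute at most
$\int_0^\infty k_\ell(\xi)\lambda_i^2e^{-\lambda_i\ell}d\ell=\lambda_i^2\xi^{-2}\log(1+\xi^2/\lambda_i^2)$.
The length of each end interval has density $\lambda_ie^{-\lambda_i\ell}$ on $(0,n)$, and $k_n(\xi)=0$.
This gives the first claim. The second follows from rotation invariance and
$\phi_0(\xi)\geq cL^{-2}\int_0^1k_\ell(\xi)d\ell\geq cL^{-2}(1+\xi^2)^{-1}$.
\end{proof}

\begin{lemma}\label{algebra}
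For any positive definite $\Sigma$ and $H$, the matrices in (\ref{SK}) satisfy
\begin{equation}\label{normal}
\frac1{2\pi}\int_\R\Lambda K\Lambda\,d\omega=ww^\top,\qquad
\frac1{2\pi}\int_\R\tr((\Lambda K)^2)d\omega=w^\top Kw=4(w^\top\Sigma w)(w^\top Sw).
\end{equation}
Under (A1), Assumption (A2) implies
\begin{equation}\label{weak}
|w|=1,\qquad z=w^\top\Sigma w\to\infty,\qquad w^\top\Sigma^{1/2}w\geq c\sqrt z,
\end{equation}
and (\ref{weak}) implies $w^\top Sw\asymp\sqrt{z/L}$ and $\mcv_n\asymp z^2/(na)$. If
$\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mce\|\to0$, then (A1) and (\ref{weak}) pass from $\Sigma$ to
$\Sigma'$ with other constants, and $\mcv_n(\Sigma')/\mcv_n(\Sigma)\to1$.
\end{lemma}

\begin{proof}
Let $A=(H^{1/2}\Sigma H^{1/2})^{1/2}$ and $\bar w=H^{-1/2}w$, so that
$\Lambda=H^{1/2}(A^2+\omega^2)^{-1}H^{1/2}$. In an eigenbasis of $A$, with eigenvalues $s_p$,
\begin{equation}\label{entries}
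[H^{1/2}KH^{1/2}]_{pq}=2s_ps_q(s_p+s_q)\bar w_p\bar w_q,\qquad
\frac1{2\pi}\int_\R\frac{d\omega}{(s_p^2+\omega^2)(s_q^2+\omega^2)}=\frac1{2s_ps_q(s_p+s_q)}.
\end{equation}
This proves (\ref{normal}). H\"older's inequality gives
$z^{3/2}\leq(w^\top\Sigma^{1/2}w)|\Sigma w|$, and hence (\ref{weak}). The matrix $S$ is the geometric
mean of $\Sigma$ and $H^{-1}$, which is monotone and homogeneous of degree $1/2$ in each argument
\cite[Chapter 4]{Bh}. Thus $w^\top Sw\asymp L^{-1/2}w^\top\Sigma^{1/2}w$, and
$w^\top\Sigma^{1/2}w\leq\sqrt z$. For the last claim, $z$ and all $\tau_i(y)$, and hence all $H_i$,
change by factors $1+o(1)$. Monotonicity of the square root and of the geometric mean completes the
proof.
\end{proof}

\subsection{Mean and variance of $\hat\psi(\Sigma)$}\label{variance}

In this subsection the working matrix $\Sigma$ is nonrandom and satisfies (A1), and the data have
covariance matrix $\Sigma'\leq\Sigma$. Until Proposition~\ref{oracle}, $z\to\infty$ is arbitrary. For
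nonrandom $f$ we have $E|\sum_ix_i(f_i)|^2\leq\ip f{\Sigma f}$.

\begin{lemma}\label{residual}
Let $\bar\tau_i(\ell)=\tau_i(L^6\ell^{-2})+CL^{-1/2}$ with $C$ large enough. Let $I,J$ be nonrandom arcs
with lengths $\ell\leq\ell'$ in $\mcw$, and let $Z$ be a real variable in the closed linear span of
$\{\hat x_j(\omega);j\leq d,|\omega|\geq\sqrt z\}$. Then
\[
Er_i(I)^2\leq\bar\tau_i(\ell),\qquad E[r_i(I)^2Z^2]\leq\bar\tau_i(\ell)EZ^2,\qquad
E[r_i(I)^2r_j(J)^2]\leq\bar\tau_i(\ell)\bar\tau_j(\ell')+C\sqrt{\ell/\ell'}.
\]
\end{lemma}

\begin{proof}
Write $r_i(I)=r_i^0(I)-\sum_jx_j(f_j)$, where
\[
r_i^0(I)=\sum_jx_j([\mce-\phi_0B]_{ij}u_I),\qquad f_j=(P_j^0-\phi_0)B_{ij}u_I.
\]
The $f_j$ are independent and centered, and are independent of $X$. By (\ref{tau}) and
Lemma~\ref{proj}, $|B_{ij}|\leq C/L$ and $\phi_0[B^2]_{ii}\leq C/L$. Since $\|P_j^0-\phi_0\|\leq1$ and
$E(P_j^0-\phi_0)^2\leq\phi_0$, it follows that $\|f_j\|\leq C/L$ and $\sum_jE\|f_j\|^2\leq C/L$.
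Independent centered elements $\eta_j$ of a Hilbert space satisfy
$E\|\sum\eta_j\|^4\leq3(\sum E\|\eta_j\|^2)^2+\sum E\|\eta_j\|^4$. We apply this to
$\eta_j=\Sigma^{1/2}\be_jf_j$. Since $\sum_jx_j(f_j)$ is Gaussian given $(f_j)$, we obtain
\begin{equation}\label{L4}
E(r_i(I)-r_i^0(I))^4\leq CL^{-2}.
\end{equation}

The variables $r_i^0(I)$ and $Z$ are jointly Gaussian and centered. As
$\mce-\phi_0B=(\mce+\Sigma/y_0)^{-1}$, we have $(\mce-\phi_0B)\Sigma'(\mce-\phi_0B)\leq\Sigma^{[y_0]}$.
Hence the frequency $\xi$ contributes at most $n^{-1}k_\ell(\xi)\tau_i(y_0(\xi))$ to the variance of
$r_i^0(I)$. Split the frequencies at $L/\ell$, at $\sqrt z$, and at $(\ell\ell')^{-1/2}$, respectively.
Then (\ref{mass}) and the Cauchy--Schwarz inequality give
\[
Er_i^0(I)^2\leq\tau_i(L^6\ell^{-2})+\frac CL,\qquad
(Er_i^0(I)Z)^2\leq\frac CLEZ^2,\qquad
(Er_i^0(I)r_j^0(J))^2\leq C\sqrt{\ell/\ell'}.
\]
The Gaussian fourth moment formula, (\ref{L4}) and H\"older's inequality complete the proof.
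\end{proof}

By Lemma~\ref{gaps}, the arcs in $\mcn_i$ have mean measure $\nu_i(dI)=\rho_i(\ell)ds\,d\ell$, where
$I=(s,s+\ell]$ and $\ell\in\mcw$. Let $\tilde\mcn_i=\sum_{I\in\mcn_i}\delta_I-\nu_i$. Replacing the sum
in the definition of $Y_i(\omega)$ by the integral against $\nu_i$ gives exactly $\hat x_i(\omega)$.
Therefore
\begin{equation}\label{noise}
Y(\omega)=\hat x(\omega)+\varepsilon(\omega),\qquad
\varepsilon_i(\omega)=\frac1{\phi_i(\omega)}\int\ip{e_\omega}{u_I}\frac{r_i(I)}{\tau_i(|I|^{-2})}\tilde\mcn_i(dI).
\end{equation}
Let $\mathcal G$ be generated by $X$ and the auxiliary points. The $r_i(I)$ are $\mathcal G$-measurable,
and the $\tilde\mcn_i$ are independent of each other and of $\mathcal G$. Thus the $\varepsilon_i$ are
independent and centered given $\mathcal G$. Since $\rho_i=\lambda_i^2(1+o(1))$ on $\mcw$,
Lemma~\ref{integrals} yields
\begin{equation}\label{level}
\frac1{\phi_i(\omega)}=(1+o(1))D_{ii}(\omega),\qquad
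\frac1{\phi_i(\omega)^2}\int_\mcw\frac{k_\ell(\omega)\bar\tau_i(\ell)\rho_i(\ell)}{\tau_i(\ell^{-2})^2}d\ell
=(1+o(1))D_{ii}(\omega)
\end{equation}
for $|\omega|\geq\sqrt z$. Lemmas~\ref{gaps} and~\ref{residual} then give
$E|\varepsilon_i(\omega)|^2\leq(1+o(1))D_{ii}(\omega)$, and so
\begin{equation}\label{Yvar}
E|p^\top Y(\omega)|^2\leq(1+o(1))\,p^\top\Lambda(\omega)^{-1}p\qquad(p\in\R^d).
\end{equation}

\begin{proposition}\label{oracle}
Let the working matrix $\Sigma$ satisfy (A1) and (\ref{weak}). If the data have covariance matrix
$\Sigma'\leq t\Sigma$ for some $t>0$, then $E\hat\psi(\Sigma)=w^\top\Sigma'w$ and
$\operatorname{Var}\hat\psi(\Sigma)\leq t^2(1+o(1))\mcv_n(\Sigma)$.
\end{proposition}

\begin{proof}
The estimator is quadratic in $X$, so we may take $t=1$. Sums over $\omega$ in this proof run over
$|\omega|\geq\omega_1$. The bounds below apply to every finite symmetric set of these frequencies, and
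thereby also prove that the series converges in $L^2$.

We first consider the weights. By (\ref{normal}) for $\Sigma_+$, $n^{-1}\sum_\omega M(\omega)=ww^\top$.
For $s\geq|\omega|-\omega_1$ we have $\omega^2\leq(1+L^{-1/2})(s^2+\sqrt L\omega_1^2)$, and hence
$\Sigma+D(\omega)\leq(1+L^{-1/2})\Lambda_+(s)^{-1}$. Jensen's inequality and (\ref{normal}) give
\begin{equation}\label{weights}
\frac2{n^2}\sum_\omega\tr((M(\Sigma+D))^2)\leq(1+o(1))\frac8n(w^\top\Sigma_+w)(w^\top S_+w)=(1+o(1))\mcv_n.
\end{equation}
For the last step, note that $w^\top\Sigma_+w=z+O(zL^{-1/2})$ and
$S\leq S_+\leq S+L^{1/4}\omega_1H^{-1}$, and use $w^\top Sw\asymp\sqrt{z/L}$.

Let $M^{\rm d}=\diag M$ and $M^{\rm o}=M-M^{\rm d}$. With the trace norm $\|\cdot\|_1$,
\[
\tr((M^{\rm o}D)^2)\leq\tr((MD)^2),\quad
\tr(M^{\rm d}\Sigma M^{\rm d}D)\leq\frac{CL}z\tr((MD)^2),\quad
\tr((M^{\rm d}\Sigma)^2)\leq C\|M\|_1^2.
\]
The rank of $M_+$ is at most two and $\|\Lambda_+\|\leq C\sqrt L/z$. Hence
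$\|M_+\|_1^2\leq2\tr(M_+^2)\leq o(1)\tr((\Lambda_+K_+)^2)$, which gives
$n^{-2}\sum_\omega\|M\|_1^2=o(\mcv_n)$. By the triangle inequality, the upper bound (\ref{weights})
also holds for $M^{\rm o}$.

By (\ref{noise}), $\hat\psi(\Sigma)-w^\top\Sigma'w=U_0+U_1+U_2+U_3$, where
\begin{gather*}
U_0=\frac1n\sum_\omega\{\hat x^*M^{\rm o}\hat x-\tr(M^{\rm o}\Sigma')\},\qquad
U_1=\frac2n\sum_\omega\varepsilon^*M^{\rm o}\hat x,\\
U_2=\frac1n\sum_\omega\varepsilon^*M^{\rm o}\varepsilon,\qquad
U_3=\sum_iw_i^2\Big(\frac{\|P_ix_i\|^2}{\lambda_in}-\Sigma'_{ii}\Big).
\end{gather*}
The variable $\|P_ix_i\|^2$ is $\Sigma'_{ii}$ times a chi-squared variable whose number of degrees of
freedom is Poisson with mean $\lambda_in$. Thus $EU_3=0$ and $EU_3^2\leq C/n=o(\mcv_n)$. Conditioning
on $\mathcal G$ shows that $U_0,U_1,U_2$ are centered and orthogonal. It also shows that the terms of
$U_1$ for different $\varepsilon_i$, and those of $U_2$ for different unordered pairs, are orthogonal.
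As $U_0$ is a Gaussian quadratic form, $EU_0^2\leq2n^{-2}\sum_\omega\tr((M^{\rm o}\Sigma)^2)$.

Next,
\[
U_1=\frac2n\sum_i\int\frac{r_i(I)Z_i(I)}{\tau_i(|I|^{-2})}\tilde\mcn_i(dI),\qquad
Z_i(I)=\sum_\omega\frac{\ip{u_I}{e_\omega}}{\phi_i(\omega)}[M^{\rm o}\hat x]_i(\omega),
\]
and $EZ_i(I)^2\leq n^{-1}\sum_\omega k_{|I|}\phi_i^{-2}[M^{\rm o}\Sigma M^{\rm o}]_{ii}$.
Lemmas~\ref{gaps} and~\ref{residual} and (\ref{level}) give
\[
EU_1^2\leq(1+o(1))\frac4{n^2}\sum_\omega\tr(M^{\rm o}\Sigma M^{\rm o}D).
\]
Finally,
\[
U_2=\frac1n\sum_{i\neq j}\iint\frac{r_i(I)r_j(J)F_{ij}(I,J)}{\tau_i(|I|^{-2})\tau_j(|J|^{-2})}
\tilde\mcn_i(dI)\tilde\mcn_j(dJ),\qquad
F_{ij}(I,J)=\sum_\omega\frac{\ip{u_I}{e_\omega}\ip{e_\omega}{u_J}M_{ij}}{\phi_i\phi_j}.
\]
For lengths $\ell,\ell'$, the integral of $F_{ij}^2$ over the two left endpoints is
$\sum_\omega k_\ell k_{\ell'}M_{ij}^2/(\phi_i\phi_j)^2$. We apply Lemma~\ref{gaps} in each variable, and
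then Lemma~\ref{residual} and (\ref{level}). The last term in Lemma~\ref{residual} is negligible,
because
\[
\iint_{\mcw^2}k_\ell(\omega)k_{\ell'}(\omega)\sqrt{\frac{\ell\wedge\ell'}{\ell\vee\ell'}}\,d\ell\,d\ell'
\leq\frac{CL}{\omega^4}=o(\phi_i(\omega)\phi_j(\omega)).
\]
Hence $EU_2^2\leq(1+o(1))2n^{-2}\sum_\omega\tr((M^{\rm o}D)^2)$. Adding the three bounds and using
(\ref{weights}) for $M^{\rm o}$ completes the proof.
\end{proof}

\subsection{The mean of the inverse covariance operator}

\noindent{\bf Proof of Theorem~\ref{symbol}.}
Let $f=ve_\omega$, $p=\Lambda(\omega)v$ and $q=D(\omega)p$. Then
\[
v=\Sigma p+q,\qquad v^\top\Lambda v=p^\top v=p^\top\Sigma p+\omega^{-2}q^\top Hq.
\]

{\it Lower bound.} We use Section~\ref{variance} with $\Sigma'=\Sigma$. The statistic
$p^\top Y(\omega)$ equals $\sum_ix_i(g_i)$ for some $g\in\mco$ with $\int g\,dt=0$, which depends only
on the sampling times and their marks. Thus $E\ip g{\Sigma g}=E|p^\top Y(\omega)|^2$. Since
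$E[Y(\omega)\mid X]=\hat x(\omega)$, the covariance of $p^\top Y(\omega)$ and
$v^\top\Sigma^{-1}\hat x(\omega)$ is $E\ip gf=p^\top v$. For $g\in\mco$ we have
$|\ip gf|^2\leq\ip g{\Sigma g}\ip f{Qf}$. Hence (\ref{Yvar}) gives
\[
(v^\top\Lambda v)^2\leq E\ip g{\Sigma g}\,E\ip f{Qf}\leq(1+o(1))\,v^\top\Lambda v\;E\ip f{Qf}.
\]

{\it Upper bound.} By (\ref{Q}), every function $U$ satisfies
\begin{equation}\label{corr}
\ip f{Qf}^{1/2}\leq\|\Sigma^{-1/2}(\Sigma pe_\omega+U)\|+C\|\mathbf P(qe_\omega-U)\|.
\end{equation}
We construct a centered $U$ of small energy whose observed increments nearly equal those of
$qe_\omega$.

No thinning is used here. Let $\Pi_i=\sum_Iu_I\ip{u_I}\cdot$, where the sum is over the arcs between
consecutive Poisson points of component $i$ with lengths in $\mcw$. This is a projection with
$\Pi_i\leq P_i$. By Lemma~\ref{integrals}, $E\Pi_ie_\omega=\pi_ie_\omega$ with
$\pi_i=(1+o(1))\lambda_i^2L/\omega^2$. Put $\chi_i=(\Pi_i-\pi_i)e_\omega$. Since
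$|\omega|\leq L\sqrt z$, Lemma~\ref{proj} gives
\begin{equation}\label{own}
E\|P_i(e_\omega-\chi_i)\|^2\leq2(E\|P_ie_\omega\|^2-\pi_i)+2\pi_i^2=o(L/\omega^2).
\end{equation}
The $\chi_i$ are independent and centered. Rotating the points by $t$ multiplies $\ip{e_\xi}{\chi_i}$
by $\exp(\sqrt{-1}(\omega-\xi)t)$, so different Fourier coefficients of $\chi_i$ are uncorrelated. By
Lemma~\ref{gaps},
\begin{equation}\label{spec}
\sigma_i(\xi):=E|\ip{e_\xi}{\chi_i}|^2\leq(1+o(1))\frac{\lambda_i^2}n\int_\mcw k_\ell(\xi)k_\ell(\omega)d\ell.
\end{equation}
Define
\[
y_1(\xi)=\frac{1+\xi^2}{\sqrt L\log(e+|\xi|)},\qquad
\eta_i(\xi)=\frac{\Sigma^{[y_1(\xi)]}\be_i}{\tau_i(y_1(\xi))},\qquad
U=\sum_iq_i\sum_\xi\ip{e_\xi}{\chi_i}\eta_i(\xi)e_\xi.
\]
The $i$-th coordinate of $\eta_i$ is one, and
$\eta_i^\top\Sigma^{-1}\eta_i+|\eta_i|^2/y_1=1/\tau_i(y_1)$. Therefore
\begin{equation}\label{energy}
E\|\Sigma^{-1/2}U\|^2+\sum_{i,\xi}q_i^2\sigma_i(\xi)\frac{|\eta_i(\xi)|^2}{y_1(\xi)}
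=\sum_{i,\xi}\frac{q_i^2\sigma_i(\xi)}{\tau_i(y_1(\xi))}.
\end{equation}
Let $\ell\in\mcw$. For $|\xi|\geq1/(L\ell)$ we have $y_1(\xi)\geq L^{-4}\ell^{-2}\geq1$. For all $\xi$
we have $1/\tau_i(y_1(\xi))\leq C\sqrt L$ by (\ref{tau}). Hence (\ref{mass}) gives
\[
\frac1n\sum_\xi\frac{k_\ell(\xi)}{\tau_i(y_1(\xi))}\leq\frac1{\tau_i(L^{-4}\ell^{-2})}+CL^{-1/2}.
\]
By (\ref{spec}) and Lemma~\ref{integrals}, both sides of (\ref{energy}) are at most
$(1+o(1))\omega^{-2}q^\top Hq$. As $EU=0$, the first term on the right of (\ref{corr}) has second moment
at most $(1+o(1))v^\top\Lambda v$.

The function $U_j-q_j\chi_j$ involves only the $\chi_i$ with $i\neq j$. It is independent of $P_j$ and
has uncorrelated Fourier coefficients. By Lemma~\ref{proj}, $E\|P_je_\xi\|^2\leq CL^{-1/2}/y_1(\xi)$
for all $\xi$. Consequently (\ref{energy}) gives
\[
\sum_jE\|P_j(U_j-q_j\chi_j)\|^2\leq\frac C{\sqrt L}\sum_{i,\xi}q_i^2\sigma_i(\xi)\frac{|\eta_i(\xi)|^2}{y_1(\xi)}
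=o(\omega^{-2}q^\top Hq).
\]
Together with (\ref{own}), this shows that the second term on the right of (\ref{corr}) has second
moment $o(v^\top\Lambda v)$.\qed

\subsection{Local asymptotic normality and the lower bound}

Let $R=\beta^\top Q\beta$, an operator on $L^2([0,n];\mathbb C^r)$, and let $\bar R$ be the multiplier
$\beta^\top\Lambda(\omega)\beta$. Under (A4), $\|\beta^\top\Sigma^{-1}\beta\|\leq C$. Thus
\begin{equation}\label{R}
\beta\beta^\top\leq C\Sigma,\qquad\|R\|\leq C,\qquad\|\bar R(\omega)\|\leq C(1\wedge a^2/\omega^2),
\qquad\tr\bar R\leq Cna.
\end{equation}

\begin{proposition}\label{conc}
Under (A1) and (A4), $E\tr((R-\bar R)^2)=o(na)$.
\end{proposition}

\begin{proof}
The matrix $\Sigma_1=\Sigma+\beta\beta^\top$ satisfies (A1) with a smaller $c_0$. From
$\Sigma^{[y]}=y\mce-y^2(\Sigma+y\mce)^{-1}$ and Woodbury's formula,
\[
0\leq[\Sigma_1^{[y]}-\Sigma^{[y]}]_{ii}\leq|\beta^\top\Sigma^{-1}\Sigma^{[y]}\be_i|^2\leq Cy/z.
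\]
Hence, for the same $z$, the numbers $H_i$ of $\Sigma_1$ and $\Sigma$ differ by $O(1)$. We may therefore
apply Theorem~\ref{symbol} to $\Sigma_1$ without changing $H$.

Let $\Psi=(\mce+\bar R)^{-1}$. Woodbury's formula gives
\[
R_1:=\beta^\top Q(\Sigma_1)\beta=\mce-(\mce+R)^{-1},\qquad
\bar R_1:=\beta^\top(\Sigma_1+D)^{-1}\beta=\mce-\Psi.
\]
By the second-order resolvent identity,
\begin{equation}\label{jensen}
\Psi(R-\bar R)(\mce+R)^{-1}(R-\bar R)\Psi=\bar R_1-R_1+\Psi(R-\bar R)\Psi.
\end{equation}
The trace of the left side is at least $c\tr((R-\bar R)^2)$ by (\ref{R}). We compute the expected trace
of the right side in the Fourier basis.

A frequency with $|\omega|<\sqrt z$ contributes at most $C$. A frequency with $|\omega|>L\sqrt z$
contributes at most $Cz\omega^{-2}\log|\omega|$, by (\ref{Q}), (\ref{R}) and Lemma~\ref{proj}. These two
ranges give $O(n\sqrt z)=o(na)$. For the remaining $\omega$, apply Theorem~\ref{symbol} to $\Sigma_1$
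and the columns of $\beta$, and to $\Sigma$ and the columns of $\beta\Psi(\omega)$. The contribution of
$\omega$ is $o(1)\tr\bar R(\omega)$, and the sum is $o(na)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{lan}.}
Condition on the sampling times, and standardize the increments under $P^n_{\theta,\Sigma}$ to a
vector $Z\sim N(0,\mce)$. Under the alternative, $Z\sim N(\mu,\mce+\Upsilon)$, where
\[
\|\Upsilon\|\leq C(na)^{-1/2},\qquad\tr\Upsilon^2=(na)^{-1}\tr((Ru)^2),\qquad
|\mu|^2=\ip{\dot\theta}{Q\dot\theta}=|b|^2.
\]
The last equality holds because $\mco$ contains the constant functions. The function $\bar R(\omega)$
is bounded and decreases in $|\omega|$ in the matrix order, so $\tr((\bar R(\omega)u)^2)$ has total
variation $O(1)$. Comparing its sum with its integral, and using (\ref{R}) and Proposition~\ref{conc},
we obtain $\mcj_n(\dot\Sigma)=O(1)$ and $E|\frac12\tr\Upsilon^2-\mcj_n(\dot\Sigma)|\to0$.

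The score is $\Delta_n=\frac12(Z^\top\Upsilon Z-\tr\Upsilon)+\mu^\top Z$. Diagonalizing $\Upsilon$ shows
that the log-likelihood ratio differs from $\Delta_n-\frac14\tr\Upsilon^2-\frac12|\mu|^2$ by a variable
whose conditional $L^1$ norm is at most $\epsilon_n=C\|\Upsilon\|(1+\tr\Upsilon^2+|\mu|^2)=o_p(1)$. It
also shows that, for fixed $t$, the conditional characteristic function of $\Delta_n$ is
$\exp(-\frac{t^2}4\tr\Upsilon^2-\frac{t^2}2|\mu|^2+O(\epsilon_n))$. Bounded convergence completes the
proof.\qed

\begin{lemma}\label{direction}
Assume (A1) and (A2). For each small $\delta>0$ there is a direction $\dot\Sigma$ as in
Theorem~\ref{lan} with $\mcj_n(\dot\Sigma)=1$ and $w^\top\dot\Sigma w\geq(1-C\delta)\mcv_n^{1/2}$, where
$C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
With $A$ and $\bar w$ from the proof of Lemma~\ref{algebra}, put
\[
S_\delta=H^{-1/2}A1_{[\delta a,\infty)}(A)H^{-1/2},\qquad
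\beta_1=z^{-1/2}\Sigma w,\qquad\beta_2=\sqrt L\,S_\delta w.
\]
By (A2), $|\beta_1|^2\leq Cz$ and $|\Sigma^{-1}\beta_1|^2=1/z$. Since $|A\bar w|^2=z$ and
$|\bar w|^2\asymp1/L$, we have $|\beta_2|^2\leq Cz$ and $|\Sigma^{-1}\beta_2|^2\leq C/(\delta^2z)$. So
$\beta=(\beta_1,\beta_2)$ satisfies (A4).

Let $K_\delta=2\sqrt{z/L}(\beta_1\beta_2^\top+\beta_2\beta_1^\top)$, which is $K$ with $S_\delta$ in
place of $S$. In the eigenbasis of $A$, the entries of $H^{1/2}K_\delta H^{1/2}$ are dominated in
absolute value by those in (\ref{entries}). Hence $\mcj_n(K_\delta)\leq\mcj_n(K)=\frac n2w^\top Kw$.
Moreover,
\[
w^\top K_\delta w\geq4z(w^\top Sw-\delta a|\bar w|^2)\geq(1-C\delta)w^\top Kw.
\]
By (\ref{normal}), $w^\top K_\delta w=(2\pi)^{-1}\int\tr(\Lambda K\Lambda K_\delta)d\omega$, so the
Cauchy--Schwarz inequality gives $\mcj_n(K_\delta)\geq(1-C\delta)^2\mcj_n(K)\asymp naz/L$. Since
$\mcv_n=2w^\top Kw/n$, the matrix $\dot\Sigma=\mcj_n(K_\delta)^{-1/2}K_\delta$ has the required
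properties.
\end{proof}

We need one more identity. Let $\Sigma^\circ$ be a working matrix as in Proposition~\ref{oracle}, and
let $\Delta_n$ be the score in a direction $\dot\Sigma$ with $\dot\theta=0$. Given the times and marks,
$\hat\psi(\Sigma^\circ)$ is a quadratic form in centered Gaussian variables. Its conditional mean is a
linear function of the true covariance matrix, and its conditional covariance with $\Delta_n$ is the
same function evaluated at $\dot\Sigma$. The estimator is unbiased for every covariance matrix, so
\begin{equation}\label{cov}
E[\hat\psi(\Sigma^\circ)\Delta_n]=w^\top\dot\Sigma w.
\end{equation}

\noindent{\bf Proof of Theorem~\ref{bound}.}
Since $E\Delta_n=0$ and $E\Delta_n^2=\mathcal I_n(\dot\Sigma)$, the upper bound in (i) follows from
(\ref{cov}) and Proposition~\ref{oracle} with $\Sigma^\circ=\Sigma$. The lower bound follows from
Lemma~\ref{direction} and Theorem~\ref{lan}.

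For (ii), take $\dot\Sigma$ from Lemma~\ref{direction}. The family $\Sigma+t\dot\Sigma$ is LAN in $t$
with information one, and $\Sigma+t\dot\Sigma\in\mathcal U_n(C_\delta|t|)$ by (\ref{R}). The
log-likelihood ratio of the preliminary record is $o_p(1)$, by Theorem~\ref{lan} with $m$ and
$\sqrt{m/n}\,u$ in place of $n$ and $u$. Apply (F1) of the Appendix to the estimator
$(T_n-w^\top\Sigma w)/(w^\top\dot\Sigma w)$ of $t$. The left side of (ii) is at least
$E\varrho((1-C\delta)\zeta)$, and we let $\delta\to0$.\qed

\subsection{Asymptotic normality of $\hat\psi_n$}

\begin{lemma}\label{pilot}
Under (A1) and (A3), $\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-\mce\|=O_p(\sqrt{d/m}\log m)$.
\end{lemma}

\begin{proof}
The vectors $\xi_k=(\int_{J_{ki}}(dX_t^i-\theta_idt))_i$ are independent and identically distributed.
The intervals of different components are independent, and
$P(t\in J_{1i})=(1-e^{-c_0t})(1-e^{-c_0(1-t)})$. Hence
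\[
\Xi:=E\xi_k\xi_k^\top=g_2\Sigma+(g_1-g_2)\diag\Sigma\leq C\Sigma,\qquad
\Sigma=g_2^{-1}\Xi-(g_2^{-1}-g_1^{-1})\diag\Xi.
\]
Given the times, $Z_k=\Sigma^{-1/2}\xi_k$ is centered Gaussian, and the trace of its covariance matrix
is at most $Cd$. For a unit vector $v$, the Gaussian fourth moment formula therefore gives
$E[|Z_k|^2(v^\top Z_k)^2]\leq Cd\,E(v^\top Z_k)^2\leq Cd$. Also, $(E|Z_k|^{2p})^{1/p}\leq Cpd$ for
$p\geq1$, so $(E\max_k|Z_k|^4)^{1/2}\leq Cd\log m$. By (F2) and (A3),
\[
\Big\|\frac1m\sum_kZ_kZ_k^\top-EZ_1Z_1^\top\Big\|=O_p(\sqrt{d/m}\log m).
\]
Replacing $\theta$ by $X_m/m$ changes each $Z_k$ by at most $C|X_m/m-\theta|=O_p(\sqrt{d/m})$, and
changes their empirical second moment matrix by the same order. This proves the stated bound for
$\Sigma^{-1/2}(\hat\Xi-\Xi)\Sigma^{-1/2}$. By (A1), it also holds with $\diag(\hat\Xi-\Xi)$ in place of
$\hat\Xi-\Xi$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{clt}.}
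We condition on the preliminary record. By Lemma~\ref{pilot}, it suffices to treat an arbitrary
nonrandom sequence $\tilde\Sigma$ with $\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-\mce\|\to0$.
Lemma~\ref{algebra} gives $\mcv_n(\tilde\Sigma)/\mcv_n\to1$. By Proposition~\ref{oracle},
$Z_n=\mcv_n^{-1/2}(\hat\psi_n-w^\top\Sigma w)$ satisfies $EZ_n^2\leq1+o(1)$.

Let $\Delta_n$ be the score in the direction of Lemma~\ref{direction}. By Theorem~\ref{lan},
$E\Delta_n^2\to1$ and $\Delta_n\overset d\to N(0,1)$. By (\ref{cov}), $EZ_n\Delta_n\geq1-C\delta$.
Hence $\limsup_nE(Z_n-\Delta_n)^2\leq C\delta$. Since $\delta$ is arbitrary,
$Z_n\overset d\to N(0,1)$.\qed

\medskip\noindent{\bf Proof of Corollary~\ref{pca}.}
By the spectral gap, a perturbation of $\Sigma$ of norm $\delta z$, with $\delta\to0$, changes the
leading eigenvector by $O(\delta)$ up to sign. For either matrix, the Rayleigh quotient at the leading
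eigenvector of the other is then within $O(\delta^2z)$ of the largest eigenvalue. For $\tilde\Sigma$,
Lemma~\ref{pilot} gives $\delta^2=O_p(n^{-1}d\log^3n)$. This is $o_p((na)^{-1/2})$, because $z\leq Cd$
and $d\leq n^{1/3}$. Hence $\tilde w^\top\Sigma\tilde w=z+o_p(\mcv_n^{1/2})$.

With probability tending to one, $\tilde w$ satisfies (A2). As $\|S\|\leq C\sqrt{z/L}$, replacing $w$
by $\tilde w$ changes $\mcv_n$ by a factor $1+o_p(1)$. The preceding proof is conditional on the
preliminary record, so it applies to $\tilde w$ and gives the first claim. For
$\Sigma'\in\mathcal U_n(t)$ we have $\|\Sigma'\|-w^\top\Sigma'w=O(z/(na))=o(\mcv_n^{1/2})$, which gives
the second.\qed

\subsection{Proof of Theorem~\ref{threshold}}

Fix $\gamma\in(1/\alpha,1)$ and $s>0$, and let $k=\lceil d^\gamma\rceil$. Then $n+\log d=o(k)$ and
$k=o(d)$. Let $\Gamma$ be a $d\times k$ matrix with independent standard normal entries. We compare
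\[
\Sigma_{v,\Gamma}=v\one\one^\top+\mce+\frac sk\Gamma\Gamma^\top\qquad\text{and}\qquad
\Sigma^\circ_v=v\one\one^\top+(1+s/2)\mce.
\]
We show that the first model has a much smaller bound, and that its mixture over $\Gamma$ can
nevertheless be simulated from the second.

\medskip\noindent{\it The second model.}
For $\Sigma_1^\circ$ we have $z=d+1+s/2$. By symmetry $H=h\mce$, and $h\leq1+(1+s/2)^{-1}\log z$. Hence
\[
\mcv^\circ:=\mcv_n(\Sigma_1^\circ)=\frac{8z^{3/2}}{n\sqrt h}
\geq(1+o(1))\frac{8d^{3/2}}n\sqrt{\frac{1+s/2}{\log d}},
\]
and in particular $\mcv^\circ\to\infty$. Let $v(t)=1+t\sqrt{\mcv^\circ}/d=1+o(1)$. We have
$\mcj_n(ww^\top)=1/\mcv^\circ$. By Theorem~\ref{lan} with $\beta=\one$, the family $\Sigma^\circ_{v(t)}$
is LAN in $t$ with information one. As before, the preliminary record does not change this.

\medskip\noindent{\it The bound in the first model.}
Let $\bar\Gamma=(\one,\Gamma)$. By chi-squared tail bounds and (F3), with probability tending to one,
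\begin{equation}\label{good}
\max_i|\Gamma^\top\be_i|^2\leq2k,\qquad|\Gamma^\top w|^2\leq2k,\qquad
\bar\Gamma^\top\bar\Gamma\geq(d/2)\mce.
\end{equation}
Let $v=v(t)$ with $t$ bounded. On (\ref{good}), $\Sigma_{v,\Gamma}$ satisfies (A1) with
$c_0=1/(3+2s)$, and $w^\top\Sigma_{v,\Gamma}w=vd+O(1)$. We use the formula
\[
\tau_i(y)=\min_{q\in\R^d}\{(\be_i-q)^\top\Sigma_{v,\Gamma}(\be_i-q)+y|q|^2\}
\]
and take for $q$ the orthogonal projection of $\be_i$ onto the range of $\bar\Gamma$. Then
$|q|^2\leq6k/d$, and $\tau_i(y)\leq1+6ky/d$. Integrating over $y\leq d/(6k)$ gives
$H_i\geq\frac13(1-\gamma)\log d$. By monotonicity of the geometric mean,
\[
\mcv_n(\Sigma_{v,\Gamma})\leq(1+o(1))\frac{8d^{3/2}}n\sqrt{\frac3{(1-\gamma)\log d}}.
\]
We choose $s$ with $(1+s/2)(1-\gamma)>3\kappa^4$. Then $\mcv_n(\Sigma_{v,\Gamma})\leq\mcv^\circ/\kappa^2$
on (\ref{good}).

\medskip\noindent{\it Simulation.}
In the first model, write $X=\sqrt v\,\one W^0+W+\sqrt{s/k}\,\Gamma F$ with independent Wiener processes
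$W^0,W,F$ of dimensions $1,d,k$. Condition on $F$ and on the sampling times of both records, but not on
$\Gamma$. The normalized increments of the last term are then independent across components. For
component $i$ their law is $N(0,sk^{-1}F_iF_i^\top)$, where the rows of $F_i$ are the normalized
increments of $F$ over the observation intervals of that component.

Given the times, each $F_i$ is a standard Gaussian matrix with $k$ columns. With probability tending
to one, all $F_i$ have at most $C(n+\log d)=o(k)$ rows. By (F3) and a union bound, the event that
$k^{-1}F_iF_i^\top\geq\mce/2$ for all $i$ has probability tending to one.

Now take data from $\Sigma_v^\circ$ and draw $F$ independently. On the last event, add independent
$N(0,s(k^{-1}F_iF_i^\top-\mce/2))$ vectors to the normalized increments of the components. This operation
does not depend on $v$. The law of its output is within $o(1)$ in total variation of the mixture of the
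first model over $\Gamma$, uniformly in $v$.

Let $T_n'$ be $T_n$ applied to the output. Since $\varrho$ is bounded, Lipschitz and monotone in the
absolute value, and $\mcv^\circ\to\infty$, the supremum in the theorem is at least
\[
\sup_{|t|\leq t_0}E_{0,\Sigma^\circ_{v(t)}}\varrho\Big(\kappa\Big(\frac{T_n'-d}{\sqrt{\mcv^\circ}}-t\Big)\Big)-o(1)
\]
for each fixed $t_0$. The conclusion follows from (F1).\qed

\appendix
\section{Appendix}

\begin{lemma}\label{gaps}
Consider a Poisson process with intensity $\lambda\leq1/c_0$ on the circle of length $n\geq3$. Let
$\mcn$ be the set of arcs between consecutive points with lengths in $[\ell_0,\ell_1]\subset(0,1]$. Its
mean measure is $\nu(dI)=\lambda^2e^{-\lambda\ell}ds\,d\ell$, where $I=(s,s+\ell]$, and
\[
E\Big|\sum_{I\in\mcn}f(I)-\int f\,d\nu\Big|^2\leq(1+C\ell_1)\int|f|^2d\nu\qquad(f\in L^2(\nu)).
\]
\end{lemma}

\begin{proof}
An arc of admissible length belongs to $\mcn$ when its endpoints are points of the process and its
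interior contains none. The Mecke formula gives $\nu$. It also shows that the mean measure of ordered
pairs of distinct arcs is the sum of two parts. One is $\nu\otimes\nu$ restricted to disjoint arcs. The
other is carried by adjacent arcs, and has density $\lambda^3e^{-\lambda(\ell+\ell')}ds\,d\ell\,d\ell'$
for each of the two orders. Hence the variance equals
\[
\int|f|^2d\nu+2\operatorname{Re}\int f(s,\ell)\overline{f(s+\ell,\ell')}\lambda^3e^{-\lambda(\ell+\ell')}ds\,d\ell\,d\ell'
-\iint_{I\cap J\neq\emptyset}f(I)\overline{f(J)}\,\nu(dI)\nu(dJ).
\]
By $2|f(I)f(J)|\leq|f(I)|^2+|f(J)|^2$, the last two terms are bounded in absolute value by
$2\lambda\ell_1\int|f|^2d\nu$ and $2\lambda^2\ell_1^2\int|f|^2d\nu$.
\end{proof}

We have used the following known results.
\begin{description}
\item[(F1)] (H\'ajek and Le Cam; \cite[Theorem 3.11.5]{VW}.) Suppose that, under $P_{n,0}$,
$\log(dP_{n,t}/dP_{n,0})=t\Delta_n-t^2/2+o_p(1)$ for each $t\in\R$ and $\Delta_n\overset d\to N(0,1)$.
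Then all estimators $T_n$, randomized or not, and all loss functions $\varrho$ satisfy
$\lim_{t_0\to\infty}\liminf_n\sup_{|t|\leq t_0}E_{n,t}\varrho(T_n-t)\geq E\varrho(\zeta)$.
\item[(F2)] (\cite[Theorem I]{Tr}.) There is an absolute constant $C$ such that independent centered
symmetric $d\times d$ matrices $A_k$ satisfy
\[
\Big(E\Big\|\sum_kA_k\Big\|^2\Big)^{1/2}\leq C\Big(\log(2d)\Big\|\sum_kEA_k^2\Big\|\Big)^{1/2}
+C\log(2d)\big(E\max_k\|A_k\|^2\big)^{1/2}.
\]
\item[(F3)] (\cite[Theorem II.13]{DS}.) For $p\leq q$ and $t>0$, the smallest of the $p$ singular values
of a $p\times q$ standard Gaussian matrix is at least $\sqrt q-\sqrt p-t$ with probability at least
$1-e^{-t^2/2}$.
\end{description}

\end{document}
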